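\documentclass[a4paper,11pt,DIV=10]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathds{R}}
\newcommand{\E}{\mathds{E}}
\newcommand{\idop}{\mathds{1}}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Sketching SDPs with positive maps:\\ short proofs and a sharp limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bluhm and Stilck Fran\c{c}a showed that positive maps can sketch semidefinite programs (SDPs) with an error governed by the Schatten $1$-norm, whereas an error governed by the Schatten $2$-norm forces the sketching dimension $d$ to be linear in the original dimension $D$. We prove this lower bound by estimating the trace of one matrix in two ways. The proof takes a few lines, uses no outside result, and gives $d\geq\frac{1-\epsilon}{1+\epsilon}D$ for every distortion $\epsilon<1$. We show that this constant is optimal. We also give short, self-contained proofs of their guarantees for sketched SDPs, in which a convex combination takes the place of duality in the explicit error bound.

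\medskip
\noindent\textbf{Keywords:} semidefinite programming; sketching; positive maps; trace inequalities.

\noindent\textbf{MSC Subjects:} \emph{Main:} 90C22 \emph{Secondary:} 15A45, 15B48, 68W20
\end{abstract}

\tableofcontents

\section{Introduction}

The time and memory needed to solve a semidefinite program (SDP) grow quickly with the size of its matrices. It is therefore attractive to replace the $D\times D$ data by much smaller $d\times d$ sketches before calling a solver. Positive linear maps are the natural way to do so, because they respect the semidefinite constraint.

Bluhm and Stilck Fran\c{c}a \cite{BSF19} studied both the reach and the limits of this idea. They showed that conjugation by a Johnson-Lindenstrauss transform approximately preserves the value of an SDP, as well as certificates of infeasibility for a linear matrix inequality (LMI). The errors are proportional to Schatten $1$-norms. They also showed that a random positive map which preserves scalar products up to an error proportional to Schatten $2$-norms must have $d=\Omega(D)$ \cite[Theorem 3.2]{BSF19}. Their paper does not label one result as its main theorem. This lower bound has by far the longest proof and is our main subject, but we prove the sketching guarantees in full as well.

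The original proof of the lower bound counts the small entries of a Gram matrix, passes to a large almost orthogonal subfamily, rescales it, and applies a Welch-type bound from \cite[Proposition 2.7]{Wol12}. The later works \cite{PLT20,GPST24} quote the theorem, and we know of no other proof. The closest earlier result is due to Harrow, Montanaro and Short \cite[Theorem 3]{HMS11}. It concerns completely positive, trace preserving maps and is proved by integrating over the unitary group.

Our proof needs none of these steps. It only looks at the trace of the image of the identity, which is large by positivity and small by the Cauchy-Schwarz inequality. Both estimates are standard. Comparing a trace with a Hilbert-Schmidt norm underlies Welch-type bounds \cite{Wel74,Wol12} and Alon's rank bound \cite{Alo09}, and Stark and Harrow \cite[Theorem 1]{SH16} bound a dimension by adding up the traces of measurement operators. Our observation is that these estimates, applied directly to the image of the identity, already give the whole theorem, with the best possible constant.

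For the sketching guarantees the gain is more modest, as the known proofs are short. We keep the spectral expansion of \cite{SH16,BSF19} and the idea of sketching an optimal point or a certificate. For the explicit bound in the other direction, one convex combination replaces the relaxed SDP, strong duality and the estimate on a dual solution. It also produces a feasible point and includes packing problems as a special case. We do not revisit the operation counts of \cite{BSF19}, nor their Theorem 5.1, which is a direct reduction to a known bound for the operator norm.

Section \ref{sec:prelim} collects the definitions. Section \ref{sec:hs} treats the Hilbert-Schmidt product and contains the new proof of the lower bound, Theorem \ref{thm:main}, which can be read on its own. Section \ref{sec:lmi} deals with LMIs and Section \ref{sec:value} with the value of an SDP.

\section{Preliminaries}\label{sec:prelim}

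We use the notation of \cite{BSF19}. Thus $[m]=\{1,\ldots,m\}$, and $\M_{d,D}$, $\M_D$ and $\M_D^\sym$ are the real $d\times D$, $D\times D$ and symmetric $D\times D$ matrices. The identity is $\idop$, and $X\geq0$ means that $X$ is symmetric and positive semidefinite. The Schatten norm $\|X\|_p$ is the $\ell_p$-norm of the singular values. For $p=2$ it comes from the Hilbert-Schmidt product $\langle X,Y\rangle=\Tr(X^TY)$. A linear map $\Phi:\M_D\to\M_d$ is \emph{positive} if $X\geq0$ implies $\Phi(X)\geq0$.

Nonnegative numbers $\lambda_1,\ldots,\lambda_d$ satisfy $\sum_i\lambda_i^2\leq(\sum_i\lambda_i)^2\leq d\sum_i\lambda_i^2$. Applied to eigenvalues, this reads
\begin{equation}\label{eq:trace}
\|P\|_2\leq\Tr P\leq\sqrt d\,\|P\|_2\qquad\text{for }P\in\M_d,\ P\geq0.
\end{equation}

\begin{defi}[Johnson-Lindenstrauss transform]
An $(\epsilon,\delta,k)$-JLT is a random matrix $S\in\M_{d,D}$ with the following property. For each set $V\subset\R^D$ of at most $k$ vectors, the event
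\begin{equation}\label{eq:jlt}
|\langle Su,Sv\rangle-\langle u,v\rangle|\leq\epsilon\|u\|_2\|v\|_2\qquad\text{for all }u,v\in V
\end{equation}
has probability at least $1-\delta$.
\end{defi}

Such matrices exist with $d=\mathcal O(\epsilon^{-2}\log(k/\delta))$, see for example \cite{KN14}. Our proofs use only the definition.

\begin{defi}[Sketchable SDP]
The sketchable SDP with data $A,B_1,\ldots,B_m\in\M_D^\sym$ and $\gamma\in\R^m$ is the problem
\begin{equation}\label{eq:sdp}
\alpha=\sup\{\Tr(AX)\ :\ X\geq0,\ \Tr(B_iX)\leq\gamma_i\text{ for all }i\in[m]\}.
\end{equation}
\end{defi}

Its dual asks to minimize $\langle c,\gamma\rangle$ over the solutions of the LMI
\begin{equation}\label{eq:lmi}
\sum_{i=1}^mc_iB_i-A\geq0,\qquad c\in\R^m_+.
\end{equation}

\section{Preserving the Hilbert-Schmidt product under positive maps}\label{sec:hs}

We start with what positive maps can achieve. The following estimate is \cite[Lemma 3.1]{BSF19}, and it goes back to \cite[Theorem 2]{SH16} with a larger constant. The proof is theirs, with a shorter rank-one step.

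\begin{lem}\label{lem:hs}
Let $B_1,\ldots,B_m\in\M_D^\sym$, and let $S$ be an $(\epsilon,\delta,k)$-JLT with $\epsilon\leq1$ and $k\geq\sum_i\rank B_i$. With probability at least $1-\delta$,
\[
|\langle SB_iS^T,SB_jS^T\rangle-\langle B_i,B_j\rangle|\leq3\epsilon\|B_i\|_1\|B_j\|_1\qquad\text{for all }i,j\in[m].
\]
\end{lem}

\begin{proof}
Take spectral decompositions $B_i=\sum_a\lambda_{ia}u_{ia}u_{ia}^T$ with $\lambda_{ia}\neq0$. They involve at most $k$ unit vectors, so with probability at least $1-\delta$ these vectors satisfy \eqref{eq:jlt}. For any two of them we then have $\langle Su,Sv\rangle=\langle u,v\rangle+e$ with $|e|\leq\epsilon$, so that
\[
|\langle Su,Sv\rangle^2-\langle u,v\rangle^2|=|2e\langle u,v\rangle+e^2|\leq3\epsilon.
\]
The quantity to be bounded is therefore
\[
\Big|\sum_{a,b}\lambda_{ia}\lambda_{jb}\big(\langle Su_{ia},Su_{jb}\rangle^2-\langle u_{ia},u_{jb}\rangle^2\big)\Big|\leq3\epsilon\|B_i\|_1\|B_j\|_1.\qedhere
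\]
\end{proof}

We now come to the main point: with Schatten $2$-norms on the right-hand side, the dimension can shrink by at most a constant factor.

\begin{thm}\label{thm:main}
Let $0<\epsilon<1$ and let $\Phi:\M_D\to\M_d$ be a random positive map. Suppose that for each choice of $Y_1,\ldots,Y_{D+1}\in\M_D$ the event
\begin{equation}\label{eq:hs2}
|\langle\Phi(Y_i),\Phi(Y_j)\rangle-\langle Y_i,Y_j\rangle|\leq\epsilon\|Y_i\|_2\|Y_j\|_2\qquad\text{for all }i,j
\end{equation}
has nonzero probability. Then
\[
d\geq\frac{1-\epsilon}{1+\epsilon}\,D.
\]
\end{thm}

\begin{proof}
Let $E_i=e_ie_i^T$ be the diagonal matrix units. The matrices $\Phi(E_i)$ are positive semidefinite and add up to $\Phi(\idop)$, so \eqref{eq:trace} gives
\begin{equation}\label{eq:key}
\sum_{i=1}^D\|\Phi(E_i)\|_2\ \leq\ \sum_{i=1}^D\Tr\Phi(E_i)\ =\ \Tr\Phi(\idop)\ \leq\ \sqrt d\,\|\Phi(\idop)\|_2.
\end{equation}
Fix a realization of $\Phi$ that satisfies \eqref{eq:hs2} for $E_1,\ldots,E_D,\idop$. Then $\|\Phi(E_i)\|_2^2\geq1-\epsilon$ and $\|\Phi(\idop)\|_2^2\leq(1+\epsilon)D$. Squaring \eqref{eq:key} yields $(1-\epsilon)D^2\leq(1+\epsilon)dD$.
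\end{proof}

This contains \cite[Theorem 3.2]{BSF19}, which asserts $d=\Omega(D)$ for $\epsilon<1/4$. In that range we obtain $d>3D/5$, while the constant derived there is below $1/\sqrt8$ and tends to zero as $\epsilon\to1/4$. The proof applies verbatim to complex matrices.

It also avoids a gap in the original argument. There, the set of pairs $i\neq j$ with $\langle\Phi(E_i),\Phi(E_j)\rangle\leq1/D$ is taken to be the off-diagonal part of a product $I\times I$ because it is symmetric. Symmetry alone does not imply this, and a dense graph need not contain a clique of linear size.

The rest of this section records by-products which are not used elsewhere. First, \eqref{eq:key} holds for every positive map, so the hypothesis is easy to vary.

\begin{cor}\label{cor:variants}
Let $0<\epsilon<1$ and let $\Phi:\M_D\to\M_d$ be a random positive map.
\begin{enumerate}
\item[(a)] If \eqref{eq:hs2} has probability at least $r>0$ for each choice of two matrices $Y_1,Y_2$, then $d\geq r^2\frac{1-\epsilon}{1+\epsilon}D$.
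\item[(b)] If the hypothesis of Theorem \ref{thm:main} holds with $\epsilon\|Y_i\|_p\|Y_j\|_q$ on the right of \eqref{eq:hs2}, where $p,q\in[1,\infty]$, then
\[
d\geq\frac{(1-\epsilon)D^2}{D+\epsilon D^{1/p+1/q}}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
(a) The expected number of $i\in[D]$ for which the pair $E_i,\idop$ satisfies \eqref{eq:hs2} is at least $rD$. For a realization with at least that many, \eqref{eq:key} gives $rD\sqrt{1-\epsilon}\leq\sqrt{(1+\epsilon)dD}$.

(b) Repeat the proof of Theorem \ref{thm:main} with $\|\Phi(\idop)\|_2^2\leq D+\epsilon D^{1/p+1/q}$.
\end{proof}

Bluhm and Stilck Fran\c{c}a ask whether a sublinear number of matrices can be compressed further. By (a), the answer is no when the success probability is bounded away from zero. We make no claim when it is merely nonzero.

By (b), $p=q=1$ is the only choice of Schatten norms that allows $d$ to be logarithmic in $D$. In particular, $p=2$ and $q=1$ force $d=\Omega(\sqrt D)$. A mixed estimate of this kind with logarithmic $d$ is stated in the preprints \cite[Lemma 3.3]{PLT20} and \cite[Lemma 7]{GPST24}. It cannot hold for matrices of arbitrary rank.

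Finally, the brevity of the proof costs nothing in the constant.

\begin{prop}\label{prop:sharp}
Fix $0<\epsilon<1$ and $\frac{1-\epsilon}{1+\epsilon}<\tau<1$, and let $d=\lceil\tau D\rceil$. There is a random positive map $\Phi:\M_D\to\M_d$ for which \eqref{eq:hs2} has probability $1-o(1)$ as $D\to\infty$, uniformly in $Y_1,\ldots,Y_{D+1}\in\M_D$.
\end{prop}

\begin{proof}
We use concentration of measure in the following form \cite[Section 5.3]{Mec19}. If $U$ is Haar distributed on $SO(D)$, $D\geq3$, and $f$ is $L$-Lipschitz for the Hilbert-Schmidt distance, then $|f(U)-\E f(U)|\geq s$ has probability at most $2\exp(-c_0Ds^2/L^2)$, where $c_0>0$ is universal.

Let $R$ consist of the first $d$ rows of $U$. Put $t=d/D$, $\kappa=2/(t+t^2)$ and $\Phi(Y)=\sqrt\kappa\,RYR^T$. The projection $P=R^TR$ is symmetric and its law is invariant under orthogonal conjugation. Hence
\[
\E P_{ij}P_{kl}=a\,\delta_{ij}\delta_{kl}+b\,(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})
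\]
for some $a,b\in\R$. From $\Tr P=\Tr P^2=d$ we get $aD^2+2bD=d^2$ and $aD+b(D^2+D)=d$. Thus $a=t^2+\mathcal O(D^{-2})$ and $b=(t-t^2)/D+\mathcal O(D^{-2})$. For $\|Y\|_2=1$,
\[
\E\|\Phi(Y)\|_2^2=\kappa\,\E\Tr(PY^TPY)=\kappa\big(a+b\Tr(Y^2)+b(\Tr Y)^2\big).
\]
Since $|\Tr(Y^2)|\leq1$ and $(\Tr Y)^2\leq D$, this lies within $\mathcal O(1/D)$ of the interval $[\kappa t^2,\kappa t]=[1-\theta,1+\theta]$, where
\[
\theta=\frac{1-t}{1+t}\leq\frac{1-\tau}{1+\tau}<\epsilon.
\]
A symmetric bilinear form on a Euclidean space has the same norm as its quadratic form. Therefore
\[
|\E\langle\Phi(Y),\Phi(Z)\rangle-\langle Y,Z\rangle|\leq\theta+\mathcal O(1/D)\qquad\text{if }\|Y\|_2=\|Z\|_2=1.
\]
The map $U\mapsto RYR^T$ is $2$-Lipschitz with values of norm at most $1$, so $\langle\Phi(Y),\Phi(Z)\rangle$ is a $4\kappa$-Lipschitz function of $U$. Each of the $(D+1)^2$ inequalities in \eqref{eq:hs2} thus fails with probability $e^{-\Omega(D)}$, and a union bound finishes the proof.
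\end{proof}

\section{Preserving infeasibility of linear matrix inequalities}\label{sec:lmi}

A solution $c$ of \eqref{eq:lmi} remains a solution after all matrices are conjugated by $S$. The issue is whether infeasibility survives too. We include the argument of \cite[Lemma 4.1 and Theorem 4.2]{BSF19} in condensed form, beginning with the certificate.

\begin{lem}\label{lem:certificate}
Let $A,B_1,\ldots,B_m\in\M_D^\sym$ be nonzero, and suppose that \eqref{eq:lmi} has no solution. Suppose also that the convex cone $\Lambda$ generated by the $B_i$ satisfies $\Lambda\cap-\Lambda=\{0\}$ and contains no nonzero positive semidefinite matrix. Then there is a $\rho\geq0$ with $\Tr\rho=1$ and $\Tr(\rho M)<0$ for all $M\in\mathcal F:=\{-A,B_1,\ldots,B_m\}$.
\end{lem}

\begin{proof}
Suppose that a convex combination $-p_0A+\sum_ip_iB_i$ is positive semidefinite. Infeasibility forces $p_0=0$, and then $\sum_ip_iB_i=0$. This puts some $B_i$ in $\Lambda\cap-\Lambda$, a contradiction. Hence the compact set $\operatorname{conv}\mathcal F$ can be strictly separated from the positive semidefinite cone: for some symmetric $\rho$, the functional $\Tr(\rho\,\cdot)$ is negative on the former and nonnegative on the latter. Thus $\rho\geq0$ and $\rho\neq0$, and we divide by its trace.
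\end{proof}

\begin{thm}\label{thm:lmi}
In the setting of Lemma \ref{lem:certificate}, let $S$ be an $(\epsilon,\delta,k)$-JLT with
\[
\epsilon=\frac16\min_{M\in\mathcal F}\frac{|\Tr(\rho M)|}{\|M\|_1},\qquad k\geq\rank\rho+\rank A+\sum_{i=1}^m\rank B_i.
\]
With probability at least $1-\delta$, no $c\in\R_+^m$ satisfies $\sum_ic_iSB_iS^T-SAS^T\geq0$.
\end{thm}

\begin{proof}
We have $\epsilon\leq1/6$, since $|\Tr(\rho M)|\leq\|M\|_1$. By Lemma \ref{lem:hs}, with probability at least $1-\delta$,
\[
\langle S\rho S^T,SMS^T\rangle\leq\Tr(\rho M)+3\epsilon\|M\|_1<0\qquad\text{for all }M\in\mathcal F.
\]
Each matrix $\sum_ic_iSB_iS^T-SAS^T$ with $c\in\R^m_+$ then has a negative scalar product with $S\rho S^T\geq0$, so it is not positive semidefinite.
\end{proof}

\section{Bounding the value of a sketched semidefinite program}\label{sec:value}

Throughout this section, \eqref{eq:sdp} has an optimal point $X^*$ with $\Tr X^*\leq\eta$.

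\begin{defi}[Sketched SDP]
Given $S\in\M_{d,D}$ and $\epsilon>0$, put $\mu=3\epsilon\eta$. The sketched SDP is the problem
\[
\alpha_S=\sup\{\Tr(SAS^TY)\ :\ Y\geq0,\ \Tr(SB_iS^TY)\leq\gamma_i+\mu\|B_i\|_1\text{ for all }i\in[m]\}.
\]
\end{defi}

We compare $\alpha$ and $\alpha_S$ by moving a feasible point in each direction. The first direction is \cite[Theorem 5.3]{BSF19}.

\begin{thm}\label{thm:forward}
If $S$ is an $(\epsilon,\delta,k)$-JLT with $k\geq\rank X^*+\rank A+\sum_i\rank B_i$, then
\[
\alpha\leq\alpha_S+3\epsilon\eta\|A\|_1
\]
with probability at least $1-\delta$.
\end{thm}

\begin{proof}
It suffices to find a $Y\geq0$ with
\[
|\Tr(SMS^TY)-\Tr(MX^*)|\leq\mu\|M\|_1\qquad\text{for }M=A,B_1,\ldots,B_m,
\]
because such a $Y$ is feasible and has objective value at least $\alpha-\mu\|A\|_1$. If $\epsilon\leq1$, then $Y=SX^*S^T$ works with probability at least $1-\delta$ by Lemma \ref{lem:hs}. If $\epsilon>1$, then $Y=0$ works, as $|\Tr(MX^*)|\leq\eta\|M\|_1$.
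\end{proof}

The other direction holds for every $S$. The matrix $S^TYS$ may violate the original constraints slightly, and we repair it by mixing in a point that has slack. This is a classical device in convex programming \cite{Rob75}.

\begin{thm}\label{thm:backward}
Let $X_0\geq0$ and $t\geq0$ satisfy $\mu\|B_i\|_1\leq t(\gamma_i-\Tr(B_iX_0))$ for all $i\in[m]$. If $Y$ is feasible for the sketched SDP, then
\[
X=\frac{S^TYS+tX_0}{1+t}
\]
is feasible for \eqref{eq:sdp}. Moreover,
\[
\alpha_S\leq\alpha+t\big(\alpha-\Tr(AX_0)\big).
\]
\end{thm}

\begin{proof}
Clearly $X\geq0$, and
\[
(1+t)\Tr(B_iX)\leq\gamma_i+\mu\|B_i\|_1+t\Tr(B_iX_0)\leq(1+t)\gamma_i.
\]
Hence $\Tr(SAS^TY)+t\Tr(AX_0)=(1+t)\Tr(AX)\leq(1+t)\alpha$. Take the supremum over $Y$.
\end{proof}

Write $C=\mu\max_i\|B_i\|_1$. For a strictly feasible $X_0$, the choice $t=C/\min_i(\gamma_i-\Tr(B_iX_0))$ gives \cite[Proposition 5.6]{BSF19} with the same constant. If all $\gamma_i=1$, as for packing problems, take $X_0=0$ and $t=C$. Then $S^TYS/(1+C)$ is feasible and $\alpha_S/(1+C)\leq\alpha$, which is \cite[Theorem 5.7]{BSF19}.

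Duality is needed only for the bound whose statement involves a dual solution, \cite[Theorem 5.5]{BSF19}. It follows from the fact that dual feasible points survive sketching, as also noted in \cite[Proposition 2]{GPST24}.

\begin{prop}\label{prop:dual}
Every solution $c$ of \eqref{eq:lmi} satisfies $\alpha_S\leq\langle c,\gamma\rangle+C\|c\|_1$. If \eqref{eq:lmi} is solvable and some positive definite $X_0$ satisfies all constraints of \eqref{eq:sdp} strictly, then $\alpha_S\leq\alpha+C\|y^*\|_1$ for every optimal solution $y^*$ of the dual.
\end{prop}

\begin{proof}
For a feasible $Y$, pair \eqref{eq:lmi} with $S^TYS\geq0$ to get
\[
\Tr(SAS^TY)\leq\sum_{i=1}^mc_i\Tr(SB_iS^TY)\leq\langle c,\gamma\rangle+C\|c\|_1.
\]
Under the additional assumptions, Slater's theorem \cite[Section 5.9]{BV04} states that the dual minimum is attained and equals $\alpha$. Take $c=y^*$.
\end{proof}

\end{document}
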